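\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\bbA{\mathbb A}
\def\cG{\mathcal G}
\def\cE{\mathcal E}
\def\cI{\mathcal I}
\def\cN{\mathcal N}
\def\u{\bm u}
\def\tu{\widetilde{\bm u}}
\def\tL{\widetilde\Lambda}
\def\dd{\,\mathrm d}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Law}{Law}

\title{\bf\Large Gaussian equivalence up to a vanishing loss of information\\ for analytic pairwise comparison models\\ with small edge resistances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
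\maketitle

\begin{abstract}
Asymptotic normality in pairwise comparison models is usually established for a few scores at a time. We prove a Gaussian approximation for the entire statistical experiment. We assume an analytic log-likelihood with a subgaussian score and a monotonicity property, together with bounded score differences between compared subjects. The Bradley--Terry, Thurstone--Mosteller, Rao--Kupper and Davidson models are included. The design may be any connected graph with $m$ comparisons whose edges have effective resistance $o((\log m)^{-5})$. We construct a randomized estimator whose whole studentized error vector is standard normal, up to a polynomially small error in total variation, and whose precision is $1+o(1)$ times the Fisher information. Conversely, a Gaussian vector with slightly more than this precision suffices to simulate the whole data set. Up to a factor $1+o(1)$, one such experiment can therefore simulate another exactly when its Fisher information Laplacian is the larger one. A lower bound for the Bradley--Terry model shows that neither this factor nor some logarithmic factor in the graph condition can be removed.
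\end{abstract}

\section{Introduction}

Rankings of players, products and language models are often inferred from comparisons of two subjects at a time. In a latent score model, the law of each outcome depends on the difference between two unknown scores. The Bradley--Terry (BT) model is the best-known case. The general framework of Han, Xu and Chen \cite{HXC} also allows probit links, ties, ordinal scales and continuous outcomes.

Distributional theory with a growing number $n$ of subjects began with Simons and Yao \cite{SY}, who treated the maximum likelihood estimator (MLE) in the BT model on the complete graph. Gao, Shen and Zhang \cite{GSZ} reached sparse Erd\H{o}s--R\'enyi graphs, and Fan et al.\ \cite{FLWY} obtained rank intervals from Gaussian approximations of maxima. Han, Tang and Xu \cite{HTX}, whose paper is our starting point, viewed the Fisher information of a general model as a weighted graph Laplacian. They proved asymptotic normality of finitely many coordinates of the MLE on moderately imbalanced random graphs. On arbitrary graphs, errors in the BT model have been related to effective resistances and the spectral gap \cite{HOS,Chen,YM,HLX}. In particular, Han, Luo and Xu \cite{HLX} prove normality of an estimated score difference under a condition that balances these two quantities.

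These results concern particular statistics. They do not say whether comparison data may be replaced by Gaussian data in an arbitrary problem, such as selecting the top subjects, testing a hypothesis of growing dimension, or estimating the distribution of the scores. Nor do they say whether the Fisher information Laplacian describes all that the data contain. The second question is most pressing outside exponential families, where the Hessian is random and the usual sufficient statistic of dimension $n$ is unavailable.

Both questions belong to Le Cam's comparison of experiments \cite{LeCam}. The classical equivalence theorems \cite{BL,Nus,GN} rely on smoothness of the unknown parameter, which a score vector lacks. Indeed, we show that the BT model on a sparse graph need not be equivalent to its Gaussian counterpart. Our main finding is that a vanishing fraction of the information is enough to close this gap. Our results, for analytic models with bounded differences along edges (Assumptions~\ref{a1}--\ref{a2}), are as follows. Here $m$ is the number of comparisons and $r$ is the largest effective resistance of an edge.
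\begin{itemize}
\item If $r(\log m)^5\to0$, there is a randomized estimator whose full studentized error vector is standard normal up to $m^{-A}$ in total variation, for any fixed $A$. Its covariance is $1+o(1)$ times the Cram\'er--Rao bound. No spectral gap or balance of degrees is needed.
\item Under the same condition, the data can be simulated from a Gaussian vector whose precision is slightly larger than the Fisher information. Hence, up to a factor $1+o(1)$, these experiments are ordered exactly as their Fisher information matrices are. For linear normal experiments, the exact version of this statement is classical \cite{HT}.
\item For the BT model on sparse $d$-regular bipartite graphs, a relative loss of information of order $\min\{1,(\log n/d)^{1/2}\}$ is unavoidable. The graph condition is thus optimal apart from the power of the logarithm.
\end{itemize}

Table~\ref{tab} compares the first result with earlier ones. Our estimator is not the MLE, and our smoothness and boundedness assumptions are stronger than those of \cite{HTX}. Higher-order bias corrections \cite{BJW,LSMDW} also improve on plug-in estimators, but they concern low-dimensional targets. The idea of paying for a simulation with a few extra observations appears in work on Poissonization \cite{LZ}.

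\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline\hline
Results & Models & Graphs & Condition & Normality of\\
\hline
\cite{SY} & BT & complete & & finitely many scores\\
\cite{GSZ} & BT & Erd\H{o}s--R\'enyi & $np_n\ge\mathrm{polylog}(n)$ & finitely many scores\\
\cite{HTX} & general & $\mathsf G(n,p_n,q_n)$ & $np_n\gg(q_n/p_n)^{10}(\log n)^8$ & finitely many scores\\
\cite{HLX} & BT & arbitrary & $\lambda_2^2R_{ij}\gg(\log n)^4$ & one difference\\
This work & analytic & arbitrary & $r(\log m)^5\to0$ & the whole vector\\
\hline
\end{tabular}
\caption{Normality results for bounded scores. The first four rows concern the MLE. Here $\lambda_2$ is the spectral gap, $R_{ij}$ is an effective resistance, and $\mathsf G(n,p_n,q_n)$ has independent edges with probabilities in $[p_n,q_n]$.}
\label{tab}
\end{table}

Section~\ref{s2} describes the models, Section~\ref{s3} states the results, and Section~\ref{s4} gives examples. The estimator is constructed in Section~\ref{s5}, and Section~\ref{s6} lists open questions. The remaining proofs are in the appendix.

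\section{General pairwise comparison models}\label{s2}

Let $\cG=([n],\cE)$ be a connected graph with $m\ge3$ edges. Parallel edges represent repeated comparisons. Orient each edge, and for $e=(i,j)$ let $b_e\in\R^n$ be the vector with $b_e^\top\u=u_i-u_j$. The outcomes $X_e$ are independent, and $X_e$ has the positive density or mass function $f(x;y_e)$ on a set $\bbA$, where $y_e=b_e^\top\u^*$. The function $f$ is known. For a fixed and known $M>0$, the score vector $\u^*$ lies in
\[
\Theta(\cG)=\{\u:\ \bm1^\top\u=0,\ |b_e^\top\u|\le M\text{ for all }e\in\cE\}.
\]
Subjects that are not compared may have very different scores. Laplacians and precision matrices are regarded as operators on $\bm1^\perp$. We write $\preceq$ for the Loewner order and $\|x\|_\Lambda^2=x^\top\Lambda x$.

Let $g(x;y)=\partial_2\log f(x;y)$ and $I(y)=\int g(x;y)^2f(x;y)\dd x$. The graph Laplacian, the Fisher information matrix and the largest edge resistance are
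\[
L=\sum_eb_eb_e^\top,\qquad \cI(\u)=\sum_eI(b_e^\top\u)\,b_eb_e^\top,\qquad r=\max_e\,b_e^\top L^{-1}b_e .
\]
Thus $b_eb_e^\top\preceq rL$. The edge resistances sum to $n-1$, so $r\ge1/m$.

For experiments $\mathsf F=(P_{\u})$ and $\mathsf F'=(P'_{\u})$ on a common parameter set, Le Cam's deficiency is
\[
\dfc(\mathsf F,\mathsf F')=\inf_K\sup_{\u}\TV(KP_{\u},P'_{\u}).
\]
The infimum is over Markov kernels $K$ that do not depend on $\u$, and $\TV\in[0,1]$ is the total variation distance. For any loss with values in $[0,1]$, the risk of any procedure in $\mathsf F'$ can be reproduced in $\mathsf F$ up to this quantity.

\section{Main results}\label{s3}

The first assumption is an analytic version of the smoothness and tail conditions in \cite{HTX}.

\begin{assumption}\label{a1}
There is an open set $\mathbb D\subset\mathbb C$ containing $[-M,M]$ to which every function $\log f(x;\cdot)$ extends holomorphically. Moreover, $|g(x;z)|\le\bar g(x)$ on $\mathbb D$, where $\bar g(X)$ is subgaussian for $X\sim f(\cdot;0)$.
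\end{assumption}

The second asks that the expected score point toward the true difference.

\begin{assumption}\label{a2}
There is $c_f>0$ such that $(y-v)\int g(x;v)f(x;y)\dd x\ge c_f(y-v)^2$ for all $y,v\in[-M,M]$.
\end{assumption}

This holds if $\partial_2g\le-c_f$, which is the strong log-concavity assumed in \cite{HTX}. Letting $y\to v$ shows that it implies $I\ge c_f$.

Fix $A\ge1$. Our condition on the graph is
\begin{equation}\label{cond}
C_0\{r(\log m)^5\}^{1/4}\le\varepsilon\le1 ,
\end{equation}
where $C_0$ is a sufficiently large constant. It depends only on $A$, $M$, $\mathbb D$, $c_f$ and the subgaussian norm of $\bar g$. If $r(\log m)^5\to0$, we may let $\varepsilon\to0$.

\begin{theorem}[Normality of the whole vector]\label{t1}
Under Assumptions~\ref{a1}--\ref{a2} and \eqref{cond}, there is a randomized statistic $(\tu,\tL)$, with $\tL$ positive definite, such that for every $\u^*\in\Theta(\cG)$,
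\begin{gather}
\TV\Big(\Law\big(\tL^{1/2}(\tu-\u^*),\,\tL\big),\ \cN(0,\mathrm{Id})\otimes\Law(\tL)\Big)\le m^{-A},\label{pivot}\\
\P\big\{(1-\varepsilon)\cI(\u^*)\preceq\tL\preceq(1+\varepsilon)\cI(\u^*)\big\}\ge1-m^{-A}.\label{eff}
\end{gather}
\end{theorem}

For discrete outcomes, \eqref{pivot} is impossible without randomization. The theorem says that $\tu$ may be treated as a draw from $\cN(\u^*,\tL^{-1})$ with known covariance. Every confidence set or test that is exact in this Gaussian model keeps its level up to $m^{-A}$. Examples are simultaneous intervals for all differences and $\chi^2$ tests of any number of linear restrictions. The next result goes in the opposite direction.

\begin{theorem}[Simulation of the data]\label{t2}
Under Assumptions~\ref{a1}--\ref{a2} and \eqref{cond}, there is a Markov kernel from pairs $(Y,\Lambda)$ to $\bbA^{\cE}$ with the following property. If $\u^*\in\Theta(\cG)$, $\Lambda\succeq(1+\varepsilon)\cI(\u^*)$ and $Y\sim\cN(\u^*,\Lambda^{-1})$, then the law of the output is within $m^{-A}$ of the law of $(X_e)_{e\in\cE}$ in total variation.
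\end{theorem}

Now let $\mathsf C_1$ and $\mathsf C_2$ be comparison experiments on the same subjects, with possibly different graphs and models. Their common parameter set is $\Theta=\Theta(\cG_1)\cap\Theta(\cG_2)$.

\begin{theorem}[Comparison of experiments]\label{t3}
Suppose that both experiments satisfy Assumptions~\ref{a1}--\ref{a2} and \eqref{cond}, with the same $\varepsilon$ and with $C_0$ large enough for both models.
\begin{enumerate}
\item[(1)] There is a kernel that maps the law of $\mathsf C_1$ to within $2m_1^{-A}+m_2^{-A}$ of the law of $\mathsf C_2$ in total variation, at every $\u\in\Theta$ with $\cI_1(\u)\succeq(1+\varepsilon)\cI_2(\u)$.
\item[(2)] If $\cI_1(\u)\succeq(1-\varepsilon)\cI_2(\u)$ fails for some $\u\in\Theta$, then $\dfc(\mathsf C_1,\mathsf C_2)\ge c\varepsilon^2$, where $c>0$ depends only on $M$ and the two models.
\end{enumerate}
\end{theorem}

In particular, a comparison experiment $\mathsf C$ lies between two Gaussian shift experiments. Put $\tau(y)=\int_0^yI(t)^{1/2}\dd t$, and let $\mathsf N_s$ consist of the independent observations
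\[
\sqrt s\,\tau(b_e^\top\u^*)+\xi_e,\qquad \xi_e\sim\cN(0,1),\quad e\in\cE .
\]
Its Fisher information is $s\,\cI(\u^*)$.

\begin{corollary}[Gaussian equivalence]\label{c1}
Under Assumptions~\ref{a1}--\ref{a2} and \eqref{cond},
\[
\dfc(\mathsf N_{1+\varepsilon},\mathsf C)\le3m^{-A},\qquad \dfc(\mathsf C,\mathsf N_{1/(1+\varepsilon)})\le3m^{-A}.
\]
Consequently, for any loss with values in $[0,1]$, the Bayes risk $\mathfrak R$ under any prior on $\Theta(\cG)$, or the minimax risk $\mathfrak R$ over any subset of $\Theta(\cG)$, satisfies
\[
\mathfrak R(\mathsf N_{1+\varepsilon})-3m^{-A}\le\mathfrak R(\mathsf C)\le\mathfrak R(\mathsf N_{1/(1+\varepsilon)})+3m^{-A}.
\]
\end{corollary}

A sharp threshold in the Gaussian noise level thus carries over to comparison data with its constant. Our last result shows that one cannot take $\varepsilon=0$, and that one cannot in general take $\varepsilon\to0$ when the degrees are $O(\log n)$.

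\begin{theorem}[A loss is necessary]\label{t4}
Let $\mathsf C$ be the BT experiment on a connected $d$-regular bipartite graph. There is $c=c(M)>0$ such that, if $d\le n^c$ and $|s-1|\le c\min\{1,(\log n/d)^{1/2}\}$, then both $\dfc(\mathsf C,\mathsf N_s)$ and $\dfc(\mathsf N_s,\mathsf C)$ tend to one as $n\to\infty$.
\end{theorem}

Bipartite expanders have $r\asymp1/d$. The exponent $5$ in \eqref{cond} therefore cannot be lowered below $1$.

\begin{remark}
The proofs of Theorems~\ref{t1}--\ref{t3} use no property of the vectors $b_e$ except that they span the parameter space. They also allow $f$ to vary with $e$ among finitely many known models. They therefore cover covariates, the $\beta$-model, and data that mix several types of outcome, with $r$ read as the largest leverage of the design.
\end{remark}

\section{Examples}\label{s4}

If $\bbA$ is finite and each $f(x;\cdot)$ is positive and real analytic, Assumption~\ref{a1} is automatic. This covers the BT, Thurstone--Mosteller, Rao--Kupper, Davidson and logistic cumulative link models, with known threshold parameters. In the paired cardinal model $X\sim\cN(y,\sigma^2)$, it holds because $g(x;z)=(x-z)/\sigma^2$. In all six models $\partial_2g$ is negative and bounded away from zero on $\bbA\times[-M,M]$, so Assumption~\ref{a2} holds as well.

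\begin{example}[Imbalanced random graphs]
Let $\cG\sim\mathsf G(n,p_n,q_n)$. By the matrix Chernoff inequality, $L\succeq(np_n/2)\mathrm{Id}$ with probability at least $1-ne^{-np_n/16}$. On this event $r\le4/(np_n)$. Conditionally on the graph, the results hold with $\varepsilon\to0$ whenever $np_n\gg(\log n)^5$, for every $q_n$.
\end{example}

\begin{example}[Local schedules]
Compare $i$ and $j$ once whenever $0<|i-j|\le d$, where $d<n$. Each edge lies in a clique with $d+1$ vertices, so $r\le2/(d+1)$. The results apply for $d\gg(\log n)^5$, although the spectral gap has order $d^3/n^2$ and may tend to zero.
\end{example}

\begin{example}[Cardinal and ordinal outcomes]
Consider graphs with $r(\log m)^5\to0$. In the Thurstone--Mosteller model, $I(y)=\varphi(y)^2/[\Phi(y)\{1-\Phi(y)\}]$ has maximum $I(0)=2/\pi$. Adding noise and taking signs turns cardinal data into Thurstone--Mosteller data when $\sigma^2\le1$. By Theorem~\ref{t3}, the conversion is asymptotically possible for every fixed $\sigma^2<\pi/2$, and impossible for $\sigma^2>\pi/2$. For conversion to BT data, the critical variance is $4$.
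\end{example}

\begin{example}[Changing the schedule]
Take independent Erd\H{o}s--R\'enyi graphs with edge probabilities $p_n$ and $0.99p_n$, where $np_n\gg(\log n)^5$. Use the same model on both, and fix scores with range at most $M$. By the matrix Chernoff inequality, $\cI_1(\u^*)\succeq1.005\,\cI_2(\u^*)$ with probability tending to one. The results of the first tournament can then be turned into results for the second, with asymptotically the correct joint law. When $p_n\to0$, almost none of the simulated matches was actually played.
\end{example}

\section{Proof of Theorem~\ref{t1}}\label{s5}

Suppose that a Gaussian observation of $\u^*$ is already available. In the spirit of Lindeberg's replacement method, we absorb the comparisons into it one at a time. For an edge $e$, we borrow a Gaussian observation of $y_e$ with large precision $k$, average it with a linearized version of $X_e$, and put the result back. Up to logarithms, this leaves a non-Gaussian error of size $k^{-3/2}$, which is too large to sum over the edges. We cancel it by a repair that is carried out with probability about $k^{-3/2}$ and uses fresh Gaussian observations of precision $O(k)$. The average cost per edge is thus about $k^{-1/2}$, which is negligible. Finally, the initial Gaussian observation is produced by a damped version of the same procedure, which forgets its starting point.

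\subsection*{Conventions}

Constants $C,c>0$ depend only on the quantities on which $C_0$ depends. ``Within $\eta$'' refers to the total variation distance between laws. We shrink $\mathbb D$ to a bounded convex neighbourhood of $[-M,M]$ and enlarge $\bar g$, so that $\bar g\ge1$ also bounds $\partial_2g$ and $\partial_2^2g$. Since $|f(x;z)|\le f(x;0)e^{C\bar g(x)}$, the envelope is subgaussian uniformly over $y\in[-M,M]$. For the same reason, the identities $\int f=1$, $\int gf=0$ and $I=\int g^2f=-\int(\partial_2g)f$ extend holomorphically to $\mathbb D$.

Put $\ell=\log m$, $\beta=m^{-A-4}$, $w_0=c_f/2$, and
\[
\gamma=\frac{\varepsilon}{K_1},\qquad k=\frac{K_2\ell^3}{\gamma^2},\qquad \delta=\Big\{\frac{8\log(1/\beta)}k\Big\}^{1/2},\qquad T=\lceil K_3\ell\rceil,\qquad N=\lceil T/\gamma\rceil .
\]
The constants $K_1,K_2,K_3$ are large, and $C,c$ do not depend on them. We choose $C_0$ last. By \eqref{cond}, for any prescribed small constant $c_*$ we may then assume
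\begin{equation}\label{par}
k^{-1/2}\le\delta\le\gamma\le c_*,\qquad k\delta^3\le c_*\gamma,\qquad Nkr\ell\le c_*\gamma .
\end{equation}
In particular, $Nk\le m$ and $m$ is large.

We use the following bounds of Tropp \cite{Tropp}. Let $H$ be a sum of independent symmetric matrices of dimension at most $n$ and norm at most $b$. Suppose first that the summands are positive semidefinite, and let $\mu_\pm$ be the extreme eigenvalues of $\E H$. For $0\le t\le1$, the spectrum of $H$ leaves $[(1-t)\mu_-,(1+t)\mu_+]$ with probability at most $2ne^{-t^2\mu_-/(3b)}$. Also,
\begin{equation}\label{chern}
\P\{\lambda_{\max}(H)\ge t\}\le ne^{-t/b}\qquad\text{for }t\ge e^2\mu_+ .
\end{equation}
If instead the summands are centered, then $\P\{\lambda_{\max}(H)\ge t\}\le n\exp\{-t^2/(2\|\E H^2\|+bt)\}$.

Let $L_0=L/N$. Assign the edges independently and uniformly to $N$ blocks. Since $2nN\exp\{-\gamma^2/(3Nr)\}<1$, some assignment $\cE_1,\dots,\cE_N$ satisfies
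\begin{equation}\label{blocks}
(1-\gamma)L_0\preceq\sum_{e\in\cE_t}b_eb_e^\top\preceq(1+\gamma)L_0\qquad\text{for all }t.
\end{equation}
We fix such a partition.

\subsection*{Splitting and merging}

A \emph{field of precision $\Lambda$} is a vector with law $\cN(\u^*,\Lambda^{-1})$. A \emph{reading of $e$ with precision $k$} has law $\cN(y_e,1/k)$, and its precision matrix is $kb_eb_e^\top$. After standardization, a family of independent fields and readings has law $\cN(B\u^*,\mathrm{Id})$, where $B^\top B$ is the sum of their precision matrices. We use two classical operations.
\begin{itemize}
\item \emph{Splitting.} If $B^\top B\preceq\Lambda$, such a family is obtained from a field $Y$ of precision $\Lambda$ by adding independent $\cN(0,\mathrm{Id}-B\Lambda^{-1}B^\top)$ noise to $BY$.
\item \emph{Merging.} Applying $(B^\top B)^{-1}B^\top$ to the family gives a field of precision $B^\top B$.
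\end{itemize}
Both operations are defined for arbitrary inputs, using the nominal precisions. Shifting the input of a split by $\Delta$ shifts each output field by $\Delta$, and each reading of $e$ by $b_e^\top\Delta$. Merging is linear and satisfies
\begin{equation}\label{merge}
\|(B^\top B)^{-1}B^\top x\|_{B^\top B}\le\|x\|_2 .
\end{equation}

\subsection*{Absorbing comparisons}

For a guess $v\in[-M,M]$ and a weight $w\in[w_0,I(v)]$, put $k'=k+w$ and define
\begin{equation}\label{D}
D=v+\frac{g(X;v)}{I(v)}+\Big\{\frac1w-\frac1{I(v)}\Big\}^{1/2}\xi,\qquad \xi\sim\cN(0,1).
\end{equation}

\begin{lemma}\label{l1}
There are a number $p\le C\delta^3$ and functions $\Psi_w(v,z,z',\omega)$ with the following properties. Let $y\in[-M,M]$ satisfy $|y-v|\le\delta$, and let
\[
X\sim f(\cdot;y),\quad S,Z'\sim\cN(y,1/k),\quad Z\sim\cN\big(y,1/(2k')\big),\quad J\sim\mathrm{Bernoulli}(p),\quad\omega\sim\mathrm{U}(0,1)
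\]
and $\xi$ be independent. Then
\begin{equation}\label{step}
S'=\begin{cases}(kS+wD)/k',&J=0,\\ \Psi_w(v,Z,Z',\omega),&J=1,\end{cases}
\end{equation}
is within $C\beta$ of $\cN(y,1/k')$. Moreover, for every $\omega$, the function $\Psi_{w_0}$ is $C$-Lipschitz in $(v,z,z')\in[-M,M]\times\R^2$.
\end{lemma}

The proof is in Appendix~\ref{A}. A \emph{sweep} through a block $\cE_t$ takes guesses $v_e$, weights $w_e\in[w_0,I(v_e)]$, and two fields of precision $\gamma L_0$, called the \emph{carrier} and the \emph{reserve}. It has three steps.
\begin{enumerate}
\item Draw independent $\mathrm{Bernoulli}(p)$ flags $J_e$ for $e\in\cE_t$. Reset them all to zero unless
\begin{equation}\label{feas}
5k\sum_{e\in\cE_t}J_eb_eb_e^\top\preceq\gamma L_0 .
\end{equation}
\item Split the reserve into readings $Z_e$ and $Z'_e$ of the flagged edges, with precisions $2(k+w_e)$ and $k$. This is possible by \eqref{feas}.
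\item Visit the edges of $\cE_t$ in a fixed order. If the carrier has current precision $\Lambda$, split it into a reading $S$ of $e$ with precision $k$ and a field of precision $\Lambda-kb_eb_e^\top$. Compute $S'$ from $X_e$ by \eqref{step}. Merge $S'$, as a reading of precision $k+w_e$, with that field to get the new carrier.
\end{enumerate}
The last step is well defined because $kb_eb_e^\top\preceq NkrL_0\prec\gamma L_0\preceq\Lambda$.

\begin{lemma}\label{l2}
Let the guesses and weights be deterministic, with $|v_e-y_e|\le\delta$. Suppose that the carrier, the reserve and the outcomes in $\cE_t$ are independent. Then the final carrier is within $Cm\beta$ of a field of precision $\gamma L_0+\sum_{e\in\cE_t}w_eb_eb_e^\top$.
\end{lemma}

\begin{proof}
After conjugation by $L_0^{-1/2}$, the summands in \eqref{feas} have norm at most $5Nkr$, and their sum has mean at most $10kp\le\gamma/e^2$. By \eqref{chern} and \eqref{par}, a reset has probability at most $\beta$. Given flags that satisfy \eqref{feas}, the readings in step 2 are independent and have exactly their nominal laws. At a cost of $\beta$, we may therefore assume that the inputs $(X_e,J_e,J_eZ_e,J_eZ'_e)$ are independent across edges and distributed as in Lemma~\ref{l1}.

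The carrier is then a Markov chain with deterministic nominal precisions. If it is an exact field before the visit to $e$, then $S'$ is independent of the remaining field. By Lemma~\ref{l1}, the new carrier is within $C\beta$ of a field of precision $\Lambda+w_eb_eb_e^\top$. These errors add over the edges.
\end{proof}

The guesses come from a third field $P$ of precision $\gamma L_0$, called the \emph{pilot}. We let $v_e$ be the point of $[-M,M]$ closest to $b_e^\top P$, and call the pilot \emph{accurate} if $|v_e-y_e|\le\delta$ for all $e$. The variance of $b_e^\top P$ is at most $Nr/\gamma\le1/k$. An exact pilot is therefore accurate with probability at least $1-2m\beta$.

The next lemma, proved in Appendix~\ref{B}, supplies the first field.

\begin{lemma}\label{l3}
There is a randomized function of the outcomes in $\cE_1,\dots,\cE_T$ that, for every $\u^*\in\Theta(\cG)$, is within $Cm^3\beta$ of a field of precision $\Lambda_0=w_0L_0$.
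\end{lemma}

\subsection*{The estimator}

Start with the output $Y$ of Lemma~\ref{l3} and $\Lambda=\Lambda_0$. For $t=T+1,\dots,N$, split $Y$ into a pilot, a carrier, a reserve, and a remainder of precision $\Lambda-3\gamma L_0$. Sweep through $\cE_t$ with $w_e=I(v_e)$, and merge the final carrier with the remainder to get the new $Y$. Its nominal precision is
\[
\Lambda-2\gamma L_0+\sum_{e\in\cE_t}I(v_e)b_eb_e^\top\succeq\Lambda ,
\]
so all the splits are well defined. Let $(\tu,\tL)$ be the final value of $(Y,\Lambda)$.

Compare this recursion with an ideal one, which starts from an exact field and redraws $Y$ from $\cN(\u^*,\Lambda^{-1})$ after each round, using the updated $\Lambda$. In the ideal recursion, $Y$ is a field of precision $\Lambda$ given all earlier pilots. The next pilot is thus accurate except with probability $2m\beta$, and it is conditionally independent of the other three pieces. Given an accurate pilot, Lemma~\ref{l2} shows that redrawing changes the law of $Y$ by at most $Cm\beta$. Hence the final states of the two recursions are within $Cm^3\beta$ of each other. In the ideal recursion, $\Lambda^{1/2}(Y-\u^*)$ is standard normal and independent of $\Lambda$. Since $Cm^3\beta\le m^{-A}$, this proves \eqref{pivot}.

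If all pilots are accurate, then $|I(v_e)-I(y_e)|\le C\gamma$. By \eqref{blocks}, the first $T$ blocks have total Laplacian at most $2\gamma L$. The pilots and reserves consume at most $2\gamma L$, and $\Lambda_0\preceq C\gamma L$. Therefore $-C\gamma L\preceq\tL-\cI(\u^*)\preceq C\gamma L$. Since $c_fL\preceq\cI(\u^*)$, we obtain \eqref{eff} for large $K_1$. \qed

\section{Discussion}\label{s6}

Theorems~\ref{t1} and \ref{t4} leave a gap between the sufficient loss $\{r(\log m)^5\}^{1/4}$ and the necessary loss $(r\log n)^{1/2}$. We do not know whether $r\log m\to0$ is enough. The constants in the construction are large, and we make no claim about its performance at practical sample sizes.

Analyticity is what allows the repair to cancel errors of all orders. It would be useful to know how dense the graph must be when the link has only finitely many derivatives. A growing bound $M$, and unknown threshold parameters in ordinal models, are also outside the present results.

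\appendix

\section{Proof of Lemma~\ref{l1}}\label{A}

We first describe the repair. It is a simple Bernoulli factory in the sense of \cite{KO}, built on the classical use of imaginary noise to estimate analytic functions of a normal mean \cite{Stef}. Related rejection steps are used for reductions between statistical models in \cite{LBP}. Let $\mathbb B_v\subset\mathbb C$ be the closed disc with center $v$ and radius $2\delta$, and let $\Pi_v$ be the projection onto it.

\begin{lemma}\label{tilt}
Let $|y-v|\le\delta$. Suppose that $h(z,o)$ is holomorphic in $z$ near $\mathbb B_v$, is real at $z=y$, and satisfies $|h|\le1/4$ on $\mathbb B_v$. For real $z$, put
\[
\tilde h(z,o)=\E\operatorname{Re}h\big(\Pi_v(z+\mathrm ik^{-1/2}\xi),o\big),\qquad\xi\sim\cN(0,1).
\]
Let $O_1,O_2\sim\mu$ and $Z'\sim\cN(y,1/k)$ be independent. Return $O_1$ with probability $\{1+\tilde h(Z',O_1)-\tilde h(Z',O_2)\}/2$, and return $O_2$ otherwise. Then the density of the output with respect to $\mu$ differs by at most $\beta$ from
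\[
1+h(y,o)-\int h(y,\cdot)\dd\mu .
\]
\end{lemma}

\begin{proof}
By symmetry, the density is $1+\bar h-\int\bar h\dd\mu$, where $\bar h(o)=\E\tilde h(Z',o)$. Now $\bar h(o)=\E\operatorname{Re}h(\Pi_v(y+\zeta),o)$, where $\zeta$ is a rotation-invariant complex Gaussian variable with $\P(|\zeta|>\delta)=e^{-k\delta^2/2}\le\beta$. On $\{|\zeta|\le\delta\}$ the projection has no effect, and the average over each circle is $h(y,o)$. Hence $|\bar h(o)-h(y,o)|\le\beta/2$.
\end{proof}

\noindent\emph{The error before the repair.} Let $\mu=\cN(y,1/k')$, and let $Q$ be the law of $(kS+wD)/k'$. Write $t=s-y$ and $U=D-y$. Integrating out $S$ gives $(\mathrm dQ/\mathrm d\mu)(s)=1+\rho(v,y,s)$, where
\[
1+\rho(v,y,s)=\Big(\frac{k'}k\Big)^{1/2}\int\E_\xi\,e^{\chi}f(x;y)\dd x,\qquad \chi=\frac{k'w}k\Big(tU-\frac{t^2}2\Big)-\frac{w^2U^2}{2k}.
\]
Keep $w$ fixed, and let $v,y,s$ be complex and within $4\delta$ of a common point of $[-M,M]$. With $W=\bar g(x)+|\xi|$, we have $|U|\le CW$ and $|\chi|\le C\delta W+CW^2/k$. Since $W$ is subgaussian and $k$ is large, the integral converges uniformly. The average over $\xi$ is even in the square root in \eqref{D}, so $\rho$ is holomorphic in all three variables. Using $1/k\le\delta^2$, we find
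\[
e^\chi=1+wtU-\frac{wt^2}2+\frac{w^2U^2}2\Big(t^2-\frac1k\Big)+O\big(\delta^3W^6e^{C\delta W+CW^2/k}\big).
\]
Because $\int g(x;v)f(x;y)\dd x=I(v)(y-v)+O(\delta^2)$, the first two moments of $U$ satisfy
\[
\int\E_\xi U\,f(x;y)\dd x=O(\delta^2),\qquad\int\E_\xi U^2f(x;y)\dd x=\frac1w+O(\delta).
\]
The integral of $e^\chi$ is therefore $1-w/(2k)+O(\delta^3)$. Multiplying by $(k'/k)^{1/2}=1+w/(2k)+O(\delta^4)$ gives
\begin{equation}\label{rho}
|\rho|\le C_1\delta^3
\end{equation}
on this polydisc, for a constant $C_1$.

\medskip\noindent\emph{The repair.} Set $p=4C_1\delta^3$ and $h(z,s)=-(1-p)\rho(v,z,\Pi_vs)/p$. For a new standard normal variable $\xi'$, the variables $O_{1,2}=Z\pm(2k')^{-1/2}\xi'$ are independent with law $\mu$. When $J=1$, let $S'$ be the output of Lemma~\ref{tilt}. Abbreviate $\rho(s)=\rho(v,y,s)$ and $\bar\rho(s)=\rho(\Pi_vs)$. Up to an error $\beta$, the unconditional density of $S'$ with respect to $\mu$ is
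\[
1+(1-p)\Big\{\rho-\bar\rho+\int\bar\rho\dd\mu\Big\}.
\]
The functions $\rho$ and $\bar\rho$ agree outside $F=\{s:|s-y|>\delta\}$. Moreover, $\mu(F)\le2\beta$ and
\[
Q(F)\le\P(|S-y|>\delta/2)+\P(w|U|>k\delta/2)\le C\beta .
\]
Thus $\int|\rho-\bar\rho|\dd\mu\le Q(F)+2\mu(F)\le C\beta$. Since $\int\rho\dd\mu=0$, the law of $S'$ is within $C\beta$ of $\mu$.

\medskip\noindent\emph{A Lipschitz realization.} Given $(Z,Z')=(z,z')$, the output of the repair has the law of $z+(2k')^{-1/2}\eta$, where $\eta$ has density $\varphi(t)\{1+H(t)\}$ and
\[
H(t)=\tilde h\big(z',z+(2k')^{-1/2}t\big)-\tilde h\big(z',z-(2k')^{-1/2}t\big).
\]
The function $H$ is odd and $|H|\le1/2$. Define $\Psi_w$ by taking $\eta$ to be the $\omega$-quantile of this density.

For two such functions $H_0,H_1$, the distribution functions differ at $t$ by at most
\[
\|H_1-H_0\|_\infty\min\{\Phi(t),1-\Phi(t)\}\le2\|H_1-H_0\|_\infty\,\varphi(t).
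\]
Along the segment from $H_0$ to $H_1$ the density is at least $\varphi/2$. Each quantile therefore moves by at most $4\|H_1-H_0\|_\infty$. For $w=w_0$, Cauchy's estimate and \eqref{rho} show that $\tilde h(z,s)$ is $(C/\delta)$-Lipschitz in $(v,z,s)$. Since $(2k')^{-1/2}\le\delta$, the function $\Psi_{w_0}$ is $C$-Lipschitz. \qed

\section{Proof of Lemma~\ref{l3}}\label{B}

\emph{A slope bound.} Fix $y\in[-M,M]$, and let $\psi(v)$ be the mean of \eqref{D} when $X\sim f(\cdot;y)$. Then
\[
\psi(v)-y=\{1-\lambda(v)\}(v-y),\qquad\lambda(v)=\frac{\int g(x;v)f(x;y)\dd x}{I(v)(y-v)} .
\]
The singularity at $v=y$ is removable, so $\lambda$ is bounded and Lipschitz on $[-M,M]$, uniformly in $y$. By Assumption~\ref{a2}, $\lambda\ge2\kappa$ for a constant $\kappa\in(0,1/2]$. We have
\[
\psi(v)-\psi(v^\circ)=\{1-\lambda(v)\}(v-v^\circ)-\{\lambda(v)-\lambda(v^\circ)\}(v^\circ-y).
\]
Hence there is a constant $a\ge1$ such that, for all $v,v^\circ\in[-M,M]$ with $|v^\circ-y|\le\delta$,
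\begin{equation}\label{slope}
\psi(v)-\psi(v^\circ)=\alpha(v-v^\circ)\quad\text{for some }\alpha\in[-a,1-\kappa].
\end{equation}

\medskip\noindent\emph{The recursion.} Start from $Y=0$. In round $t=1,\dots,T$, treat $Y$ as a field of precision $\Lambda_0$. Split it into a pilot, a carrier, a reserve, and a remainder $Y'$ of precision $\Lambda_0-3\gamma L_0$. Sweep through $\cE_t$ with $w_e=w_0$. The final carrier $Y''$ has a deterministic nominal precision $\Omega\succeq(1-\gamma)\Lambda_0$. The nominal covariance of $(aY'+Y'')/(a+1)$ is at most
\[
(1+C\gamma)\frac{a^2+1}{(a+1)^2}\Lambda_0^{-1}\preceq(1-c)\Lambda_0^{-1}.
\]
To get the new $Y$, add to this average independent Gaussian noise that raises the nominal covariance to exactly $\Lambda_0^{-1}$. This noise has covariance at least $c\Lambda_0^{-1}$.

For the analysis, consider also a \emph{reference run} of the same recursion, started from an exact field of precision $\Lambda_0$ that is independent of the data. By Lemma~\ref{l2}, each round preserves this law up to $Cm\beta$. The reference run thus ends within $CTm\beta$ of an exact field, and all its pilots are accurate except with probability $CT^2m\beta$.

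\medskip\noindent\emph{Contraction.} Couple the two runs by using the same outcomes, flags and auxiliary variables. Let $\Delta$ be the difference between their states at the start of a round, and put $\Delta_e=b_e^\top\Delta$. Each of the four pieces of the split differs by $\Delta$. The guesses for $e$ differ by $\Delta_e$ times a factor in $[0,1]$. Condition on the past, on the four pieces and on the flags, and suppose that the reference pilot is accurate.

During the sweep, let $\Gamma$ be the difference of the carriers plus $a\Delta$, and let $\Lambda$ be their nominal precision. Initially $\|\Gamma\|_\Lambda^2=(1+a)^2\gamma\|\Delta\|_{L_0}^2$. At the visit to $e$, let $s=b_e^\top\Gamma$, and let $s'$ be the difference of the two values of $S'$ plus $a\Delta_e$. By linearity, the new $\Gamma$ is obtained by merging $\Gamma$ and $s'$. By \eqref{merge}, the quantity $\|\Gamma\|_\Lambda^2$ increases by at most $k's'^2-ks^2$.

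If $e$ is flagged, Lemma~\ref{l1} gives $|s'|\le C|\Delta_e|$. By \eqref{feas}, all flagged edges together contribute at most $C\gamma\|\Delta\|_{L_0}^2$.

If $e$ is not flagged, then $k's'=ks+w_0d_e$, where $d_e$ is the difference of the two values of $D$ plus $a\Delta_e$. It is conditionally independent of $s$. By \eqref{slope}, $|\E d_e|\le(1+a-\kappa)|\Delta_e|$. Since $I\ge2w_0$, the variable \eqref{D} is Lipschitz in $v$ with constant $C\{\bar g(X)+|\xi|\}$, so $\operatorname{Var}d_e\le C\Delta_e^2$. Convexity of the square now gives
\[
\E[k's'^2-ks^2\mid s]\le w_0(\E d_e)^2+\frac{w_0^2}{k'}\operatorname{Var}d_e\le\{w_0(1+a-\kappa)^2+C\gamma\}\Delta_e^2 .
\]

Summing over $\cE_t$ and using \eqref{blocks}, we find at the end of the sweep that
\[
\E\|\Gamma\|_\Omega^2\le\{(1+a-\kappa)^2+C\gamma\}\|\Delta\|_{\Lambda_0}^2 .
\]
The new difference of the states is $\Delta^+=\Gamma/(1+a)$. For small $\gamma$, it follows that
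\[
\E\|\Delta^+\|_{\Lambda_0}^2\le\Big(1-\frac\kappa{1+a}\Big)\|\Delta\|_{\Lambda_0}^2 .
\]

\medskip\noindent\emph{Conclusion.} The initial difference has expected squared norm $\|\u^*\|_{\Lambda_0}^2+n-1\le Cm$. Let $F$ be the event that all reference pilots are accurate. Iterating the last bound shows that, for large $K_3$, the final difference satisfies $\E[\|\Delta\|_{\Lambda_0}^2\mathbf 1_F]\le\beta^2$.

The noise added at the end of round $T$ is independent of everything before it, and has covariance at least $c\Lambda_0^{-1}$. Two translates of this noise that differ by $\Delta$ are within $C\|\Delta\|_{\Lambda_0}$ of each other. The final laws of the two runs are therefore within $C\beta+\P(F^c)$. Since $T\le m$, the lemma follows. \qed

\section{Proof of Theorem~\ref{t2}}

We now release the comparisons one at a time. After each release, the precision of the carrier drops by the \emph{observed} information of the simulated outcome. This accounts for the randomness of the Hessian.

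Keep $\ell,\beta,\gamma$ and the formula for $\delta$, but take $k=K_2\ell^4/\gamma^2$. Choose $R=C\ell^{1/2}$ so that $\bbA_0=\{x:\bar g(x)\le R\}$ satisfies $\int_{\bbA\setminus\bbA_0}\bar g^2f(x;y)\dd x\le\beta$ for $|y|\le M$. In place of \eqref{par}, we may assume
\begin{equation}\label{par2}
k^{-1/2}\le\delta\le R\delta\le\gamma\le c_*,\qquad kR\delta^3\le c_*\gamma,\qquad kr\ell\le c_*\gamma .
\end{equation}
In particular, $k\le m$ and $\beta\le\delta^3$.

\medskip\noindent\emph{One edge.} Let $y,v\in[-M,M]$, and suppose that $\vartheta=y-v$ satisfies $|\vartheta|\le\delta$. Write $g_0=g(x;v)$ and $j=-\partial_2g(x;v)$. On $\bbA_0$ we have $|j|\le R\le k/2$. We want a pair $(X,S')$ in which $X$ has density $f(\cdot;y)$ on $\bbA_0$ and, given $X$, the variable $S'$ has law $\cN(y,1/(k-j))$. Change variables from $S'$ to
\[
t=\{g_0+(k-j)(S'-v)\}/k ,
\]
and let $P_y$ be the desired measure of $(X,t)$. Its total mass is at least $1-\beta$.

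Let $\varphi_b$ denote the $\cN(0,b)$ density, and put
\[
G(x,t)=\frac{\varphi_{k-j}(kt-g_0)}{\varphi_k(kt)}=\Big(1-\frac jk\Big)^{-1/2}\exp\Big\{\frac k{k-j}\Big(g_0t-\frac{jt^2}2-\frac{g_0^2}{2k}\Big)\Big\}.
\]
Given a reading $S$ of precision $k$, set $t=S-v$. Draw $X\in\bbA_0$ with density $G(x,t)f(x;v)/\Sigma(t)$, where $\Sigma(t)$ is the normalizing constant. Let $Q_y$ be the law of this pair. In the variables $(x,kt)$, the densities of $P_y$ and $Q_y$ are
\[
f(x;y)\varphi_{k-j}(kt-g_0)e^{(kt-g_0)\vartheta-(k-j)\vartheta^2/2}\quad\text{and}\quad\frac{f(x;v)}{\Sigma(t)}\varphi_{k-j}(kt-g_0)e^{kt\vartheta-k\vartheta^2/2}.
\]
Their ratio is
\[
1+\rho(y,x,t)=\Sigma(t)\exp\big\{\log f(x;y)-\log f(x;v)-g_0\vartheta+j\vartheta^2/2\big\}.
\]
The exponent is holomorphic in $y$. It is a third-order Taylor remainder, so it is $O(R\delta^3)$ on $\mathbb B_v$. For $x\in\bbA_0$ and $|t|\le2\delta$,
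\[
G(x,t)=1+g_0t+\tfrac12(g_0^2-j)(t^2-1/k)+O(\bar g^3\delta^3).
\]
Both $g_0$ and $g_0^2-j$ have mean zero under $f(\cdot;v)$. Hence $\Sigma(t)=1+O(\delta^3)$, and $|\rho|\le C_2R\delta^3$ for $y\in\mathbb B_v$ and $|t|\le2\delta$.

Flag the edge with probability $p=4C_2R\delta^3$. If it is not flagged, return the pair drawn from $S$. If it is flagged, take three fresh readings of precision $k$. Two of them give independent draws from $Q_y$, and the third serves as $Z'$. Apply Lemma~\ref{tilt} with $\mu=Q_y$ and $h=\bar\rho/p$, where $\bar\rho$ is $\rho$ with $t$ clipped to $[-2\delta,2\delta]$. Up to an error $\beta$, the unconditional density of the output with respect to $Q_y$ is $1+\bar\rho-\int\bar\rho\dd Q_y$.

The event $\{|t|>2\delta\}$ has measure at most $2\beta$ under $Q_y$. The same holds under $P_y$: given $X$, the variable $t-\vartheta$ is Gaussian, with variance at most $3/(2k)$ and mean at most $2R/k\le\delta/4$ in absolute value. Thus $\int|\rho-\bar\rho|\dd Q_y\le C\beta$, while $|\int\rho\dd Q_y|\le\beta$. Changing variables back, we obtain a pair within $C\beta$ of the law in which $X\sim f(\cdot;y)$ is conditioned on $\bbA_0$, and $S'$ given $X$ is a reading of precision $k-j$.

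\medskip\noindent\emph{All edges.} Split $Y$ into a pilot and a reserve, each of precision $\gamma L$, and a carrier of precision $\Lambda-2\gamma L$. If the nominal precision of the carrier ever fails to be at least $\gamma L$, including at the start, stop and return an arbitrary data set. The pilot is accurate except with probability $2m\beta$, and we condition on an accurate pilot.

Draw the flags. By \eqref{chern} and \eqref{par2}, we have $3k\sum_eJ_eb_eb_e^\top\preceq\gamma L$ except with probability $\beta$. If this fails, reset the flags to zero. The reserve then supplies the readings for all flagged edges. As in Lemma~\ref{l2}, these inputs may be taken to be independent across edges, at a cost of $\beta$.

Visit the edges in a fixed order. At $e$, split a reading of precision $k$ from the carrier, generate $(X_e,S')$ as above, and merge $S'$ back with precision $k-j_e$. At a total cost of $Cm\beta$, we may replace each step by its exact version. The $X_e$ are then drawn independently from $f(\cdot;y_e)$ conditioned on $\bbA_0$, until the procedure stops. Given the outcomes generated so far, the carrier is a field of precision
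\begin{equation}\label{left}
\Lambda-2\gamma L-\sum_{e'\le e}j_{e'}b_{e'}b_{e'}^\top .
\end{equation}

It remains to show that stopping is unlikely. We have $|j_e|\le R$ and $\E j_e\le I(y_e)+C\delta$. After centering and conjugation by $L^{-1/2}$, the summands in \eqref{left} have norm at most $2Rr$, and each partial sum has variance at most $R^2r$ in norm. By \eqref{par2}, $R^2r\ell\le c_*\gamma^2$. The matrix Bernstein inequality shows that all partial sums in \eqref{left} are at most $\cI(\u^*)+C\gamma L$, except with probability $m\beta$. Since $\Lambda\succeq\cI(\u^*)+c_fK_1\gamma L$, the procedure does not stop on this event when $K_1$ is large.

Removing the conditioning on $\bbA_0$ costs another $m\beta$. The total error is at most $Cm\beta\le m^{-A}$. \qed

\section{Proofs of Theorems~\ref{t3}--\ref{t4} and Corollary~\ref{c1}}

\subsection{Proof of Theorem~\ref{t3}}

For (1), apply Theorem~\ref{t1} to $\mathsf C_1$, and feed $(\tu,\tL)$ to the kernel of Theorem~\ref{t2} for $\mathsf C_2$. Use $\varepsilon/4$ in both theorems, and note that $(1-\varepsilon/4)(1+\varepsilon)\ge1+\varepsilon/4$.

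For (2), choose $\bm h$ with $\bm h^\top\cI_2(\u)\bm h=1$ and $\bm h^\top\cI_1(\u)\bm h<1-\varepsilon$. On the edges of both graphs, $|b_e^\top\bm h|\le\eta$, where $\eta=C\max(r_1,r_2)^{1/2}$. The points $\u'=(1-\eta/M)\u$ and $\u'+\bm h$ therefore lie in $\Theta$. Taylor expansion gives
\[
\int\{f(x;y)f(x;y+t)\}^{1/2}\dd x=\exp\{-I(y)t^2/8+O(|t|^3)\}.
\]
The Hellinger affinity of these two points in $\mathsf C_i$ is thus $\exp\{-\bm h^\top\cI_i(\u)\bm h/8+O(\eta)\}$. By \eqref{cond}, the affinity in $\mathsf C_1$ exceeds that in $\mathsf C_2$ by at least $c\varepsilon$. A Markov kernel cannot decrease affinity. Changing both laws by at most $t$ in total variation changes their affinity by at most $2(2t)^{1/2}$. Hence $\dfc(\mathsf C_1,\mathsf C_2)\ge c\varepsilon^2$. \qed

\subsection{Proof of Corollary~\ref{c1}}

The function $\tau$ is holomorphic near $[-M,M]$. The model $\mathsf N_s$ has score $\sqrt s\,\tau'(v)\{x-\sqrt s\,\tau(v)\}$, whose mean at the parameter $y$ is $s\tau'(v)\{\tau(y)-\tau(v)\}$. It therefore satisfies Assumptions~\ref{a1}--\ref{a2} uniformly over $s\in[1/2,2]$. Apply Theorem~\ref{t3}(1) in each direction. The risk bounds follow by composing procedures with the two kernels. \qed

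\subsection{Proof of Theorem~\ref{t4}}

We accumulate small differences in Bayes risk over independent coordinates, as in \cite{RS}. Up to a common shift, give one side of the graph the score $0$, and give each vertex on the other side one of the scores $y=M/2$ and $y+h$. Here $h=c_1\min\{1,(\log n/d)^{1/2}\}$, with $c_1$ small. Both experiments become products of $n/2$ identical two-point experiments $(p_0,p_1)$.

Let $\psi(y)=\log(1+e^y)$, so that $I=\psi''$ and $I'(y)\ne0$. In $\mathsf C$, the quantity $-\log\int p_1^\alpha p_0^{1-\alpha}$ equals
\[
d\{\alpha\psi(y+h)+(1-\alpha)\psi(y)-\psi(y+\alpha h)\}=\frac{\alpha(1-\alpha)}2dh^2\Big\{I(y)+\frac{1+\alpha}3I'(y)h+O(h^2)\Big\}.
\]
In $\mathsf N_s$, it equals
\[
\frac{\alpha(1-\alpha)}2ds\{\tau(y+h)-\tau(y)\}^2=\frac{\alpha(1-\alpha)}2dh^2\Big\{I(y)+\frac12I'(y)h+O(h^2+|s-1|)\Big\}.
\]
Take $c$ much smaller than $c_1$. For $\alpha=1/4$ and $\alpha=3/4$, the differences between these two expressions have opposite signs. They have absolute value at least a constant times $dh^3\ge c_1^3d^{-1/2}$. Both expressions are at most $Cc_1^2\log n$.

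Let $\mathsf F$ be either experiment, and let $\mathsf F'$ be the other. Since $d\le n^c$, for large $n$ one of the two values of $\alpha$ makes $\int p_1^\alpha p_0^{1-\alpha}$ larger in $\mathsf F$ than in $\mathsf F'$ by at least $\eta=n^{-1/20}$.

Let $b(t)=(1+t)^{-1}\int\min(tp_0,p_1)$ be the Bayes error when $p_0$ has prior odds $t$. Direct integration gives
\[
\int p_1^\alpha p_0^{1-\alpha}=\alpha(1-\alpha)\int_0^\infty b(t)(1+t)t^{\alpha-2}\dd t .
\]
Since $(1+t)b(t)\le\min(t,1)$, the range outside $[\eta^5,\eta^{-5}]$ contributes $O(\eta^{5/4})$. Inside this range, the weight $(1+t)t^{\alpha-2}$ has integral $O(\eta^{-15/4})$. Hence some $t$ satisfies $b_{\mathsf F}(t)-b_{\mathsf F'}(t)\ge\eta^5=n^{-1/4}$.

Draw the $n/2$ unknown scores independently with these odds, and consider the problem of guessing them. In $\mathsf F'$, the number of errors of the coordinatewise Bayes rule is $\mathrm{Binomial}(n/2,b_{\mathsf F'}(t))$. In $\mathsf F$, take any randomized rule and condition on the data and the guesses. The errors are then independent, and each is at least as likely as for the Bayes rule. Their number therefore stochastically dominates $\mathrm{Binomial}(n/2,b_{\mathsf F}(t))$.

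Consider the event that the fraction of errors exceeds $\{b_{\mathsf F}(t)+b_{\mathsf F'}(t)\}/2$. By Hoeffding's inequality, its probability tends to zero for the Bayes rule in $\mathsf F'$, and to one uniformly over all rules in $\mathsf F$. Thus $\dfc(\mathsf F,\mathsf F')\to1$. \qed

\end{document}
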